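# Random Initialization for Overcomplete Dictionary Learning: A Threshold at $n\log^2 n$ Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how overcomplete a dictionary can be before randomly initialized $\ell^4$ maximization stops finding its columns. For incoherent unit norm tight frames with $m$ columns in $\mathbb R^n$, Qu, Zhai, Li, Zhang and Zhu proved that the landscape is benign when $m/n$ is below roughly $3$. They conjectured that descent methods keep working up to $m\approx n^2$. We show that, for the power method on frames of nearly optimal coherence, the true limit is $m=n\log^2 n$ up to powers of $\log\log n$. Above this threshold, we construct frames on which the method converges with high probability to a spurious minimizer nearly orthogonal to every column. Projected gradient descent with any constant step size fails in the same way. Below the threshold, a single random start of the power method recovers a column of *every* such frame, even when spurious minimizers exist.

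## 1 Introduction

Sparse representations are usually sought in *overcomplete* dictionaries, which have more atoms than the data has dimensions. In overcomplete dictionary learning one observes $Y=AX$, with $A\in\mathbb R^{n\times m}$ and $X$ sparse, and wants the columns $a_i$ of $A$. Qu et al. [QZL+19] proposed to maximize $\|Y^\top q\|_4^4$ over the sphere. For a tight frame $A$ and Bernoulli–Gaussian $X$, the large sample limit of this problem is
$$\min_{q\in\mathbb S^{n-1}}\ \varphi_{\rm T}(q):=-\tfrac14\|A^\top q\|_4^4.\tag{1.1}$$
They proved that (1.1) has no spurious minimizers if $A$ is an incoherent unit norm tight frame and $K:=m/n$ is below roughly $3$. In their simulations, however, the randomly initialized power method solved (1.1) up to $m\approx n^2$. They offered two alternative conjectures for the range $n\ll m\le n^2$.

- **Benign landscape.** Spurious local minimizers do not exist.
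- **Implicit avoidance.** They exist, but descent from a random point avoids them.

**Prior arts on random initialization.** Problem (1.1) is a tensor decomposition problem. For third order tensors, Anandkumar, Ge and Janzamin [AGJ14] proved local convergence of the power method for $m=o(n^{3/2})$, and global convergence for $m=O(n)$ from a spectral initialization. Sharan and Valiant [SV17] treated random initialization when the components are random with $m=o(n)$, or have coherence $o(m^{-2})$.

For (1.1) with Gaussian columns, Ge and Ma [GM17] excluded spurious minimizers from a sublevel set. Wu and Zhou [WZ22] showed that the power method needs polynomially many steps in that model when $m\asymp n^c$ with $3/2<c<2$, while expecting it to succeed eventually. These results give neither a guarantee for deterministic frames with $K\to\infty$, nor an example in which a random start is trapped forever.

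**Contributions.** We determine how far the guarantee of [QZL+19] can be extended.

> For incoherent unit norm tight frames, the randomly initialized power method is guaranteed to find a column up to $m=n(\log n)^{2+o(1)}$, and no further.

1. We construct frames with the coherence of a Gaussian matrix and four explicit spurious minimizers. Once $K\ge(\log n)^2(\log\log n)^3$, these four points attract almost the whole sphere (Theorem 2.3). Both conjectures therefore fail for this class of dictionaries.
2. If $K\le(\log n)^2/(\log\log n)^{10}$, the power method succeeds with high probability on every unit norm tight frame of coherence $\widetilde O(n^{-1/2})$ (Theorem 3.1). Implicit avoidance thus holds for this method in essentially the whole remaining range.

**Organization of this paper.** Section 2 presents the construction, Section 3 the matching guarantee, and Section 4 the questions left open. The proofs of both theorems are in the appendices.

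## 2 Failure Above the Threshold

### 2.1 Basic Assumptions

Throughout, $n$ is large and $\ell:=\log\log n$.

**Assumption 2.1 (Incoherent tight frame).** The dictionary is a unit norm tight frame (UNTF), that is, $\|a_i\|=1$ and $AA^\top=KI$. For a fixed $C_0\ge1$,
$$\max_{i\ne j}|\langle a_i,a_j\rangle|\le\mu:=(\log n)^{C_0}/\sqrt n .$$

**Remark 1.** This is the model of [QZL+19], at the level of coherence that they describe as typical.

### 2.2 Problem Formulation

Let $\mathcal P(x)=x/\|x\|$, and take powers of vectors entrywise. We draw $q_0$ uniformly from the sphere and run projected gradient descent on (1.1):
$$q_{k+1}=\mathcal P\big(q_k+\tau A(A^\top q_k)^3\big),\qquad \tau\in(0,\infty].\tag{2.1}$$
The case $\tau=\infty$ means $q_{k+1}=\mathcal P(A(A^\top q_k)^3)$. This is the *power method* used in the simulations of [QZL+19].

### 2.3 A Frame That Traps Random Initializations

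Let $n=2N+2$. Split $\mathbb R^n$ orthogonally as $\mathcal V_1\oplus\mathcal V_2\oplus\mathbb Re_1\oplus\mathbb Re_2$, with $\dim\mathcal V_l=N$ and $\|e_l\|=1$. A *random simplex* in a $d$-dimensional subspace is a Haar rotation of $d+1$ unit vectors with pairwise inner products $-1/d$. For an integer $J\ge1$, put
$$m=J(12N+7),\qquad K=m/n\approx 6J,\qquad \gamma^2=\frac{K}{J(N+1)}\approx\frac 6N .$$
Using independent random simplices, let the columns of $A$ be

- $\sqrt{1-\gamma^2}\,o+\gamma e_l$, where $o$ runs over $J$ simplices in $\mathcal V_l$, for $l=1,2$;
- the vertices of $5J$ simplices in $\mathcal V_1\oplus\mathcal V_2$.

**Proposition 2.2.** *The matrix $A$ is a UNTF. The points $\pm e_1,\pm e_2$ are strict local minimizers of $\varphi_{\rm T}$, and $|\langle a_i,e_l\rangle|\le4/\sqrt n$ for all $i,l$. If $K\le\sqrt n$, the coherence is $O(\sqrt{\log n/n})$ with probability at least $1-n^{-2}$.*

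**Proof.** Each simplex sums to zero and is a tight frame of its subspace. So $AA^\top$ acts as $K$ on $e_1,e_2$ and as a scalar on $\mathcal V_1\oplus\mathcal V_2$. The trace forces this scalar to be $K$. Next, $A(A^\top e_l)^3=K\gamma^2e_l$, so $e_l$ is critical. The Riemannian Hessian there is at least $\gamma^2(K-3J(1+1/N))>0$. The coherence bound follows from concentration on the sphere and a union bound. ∎

**Theorem 2.3 (Convergence to spurious minimizers).** *Suppose $\ell^3\log^2n\le K\le\sqrt n$, and let $\tau\in(0,\infty]$. With probability at least $1-1/n$ over $A$ and $q_0$, the iteration (2.1) converges to one of $\pm e_1,\pm e_2$. The same holds for the Riemannian gradient flow of $\varphi_{\rm T}$.*

**Remark 2.** By averaging, for each step size there is a fixed frame satisfying Assumption 2.1 on which all but an $O(1/n)$ fraction of starting points fail. Running the method for longer does not help.

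**Brief sketch of analysis.** A random point has nearly equal mass in $\mathcal V_1$ and $\mathcal V_2$. This balance is unstable, and one subspace, say $\mathcal V_1$, takes over within $O(\log n)$ power iterations. The direction $e_1$ then becomes unstable and takes over within $O(\log n)$ more. A single column would need about $K/\log n$ iterations to stand out, so it loses the race when $K\gg\log^2n$.

To prove that no column stands out, we use a leave-one-out argument, as Chen et al. [CCFM19] do for phase retrieval. The two instabilities would amplify the leave-one-out error. We therefore treat the unstable coordinates as external controls and prove a bound that is uniform over all controls. Escape from the saddles uses the thin-region idea of Jin et al. [JGN+17]. See Appendix B.

## 3 Recovery Below the Threshold

Proposition 2.2 gives spurious minimizers already at $K\approx6$. A guarantee for larger $K$ must therefore follow the trajectory.

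**Theorem 3.1 (Recovery for every incoherent tight frame).** *Suppose $A$ satisfies Assumption 2.1 and $K\le\ell^{-10}\log^2n$. With probability $1-o(1)$ over $q_0$, uniformly in $A$, the power method converges to a point $q_\star$ with*
$$\min_{i,\pm}\|q_\star\pm a_i\|\le CK^3\mu^2=\widetilde O(1/n).$$

**Remark 3.** The dictionary is deterministic, and only $q_0$ is random. The theorem applies in particular to the frames of Section 2.3. For that family, the total basin of the four spurious points grows from measure $o(1)$ to $1-o(1)$ as $K$ crosses $(\log n)^{2+o(1)}$.

**Brief sketch of analysis.** We rewrite the iteration so that each correlation $\langle a_i,q_k\rangle$ follows a scalar recursion, driven by a field that collects the other columns. The fields are made divergence-free, as in orthogonal approximate message passing [MP17]. If they stay small, the largest initial correlations blow up (Appendix C).

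Such fields are known to be asymptotically Gaussian for a *fixed* number of iterations, for semi-random and certain deterministic matrices [DLS22, GJKP26]. We need $(\log n)^{1-o(1)}$ iterations and control of all but $n^{o(1)}$ coordinates. The main new step is an entrywise bound on products of Jacobians (Appendix D). It is proved by cutting each product in half, so that losses are incurred only $O(\ell)$ times. We combine it with the second order Poincaré method [Cha09].

Finally, the exceptional coordinates either stay harmless or blow up themselves. In both cases the iterate enters a region with no spurious minimizers (Appendix E).

## 4 Conclusion & Future Work

For the power method, the overcompleteness allowed in [QZL+19] can be raised from about $3$ to $(\log n)^{2+o(1)}$, and this exponent is optimal. Several questions remain.

**Sharper thresholds.** Our two bounds differ by a factor $(\log\log n)^{13}$. Theorem 3.1 is proved only for the power method, whereas Theorem 2.3 covers all constant step sizes.

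**Generic dictionaries.** Our example has a block structure. It rules out a better guarantee based on tightness and incoherence alone, but it does not describe the unstructured random frames simulated in [QZL+19] above the threshold.

**Finite samples.** Both theorems concern the large sample objective (1.1). We have not determined the number of samples needed for implicit avoidance.

## References

- [AGJ14] A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
- [AMA05] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- [CCFM19] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- [Cha09] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.
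- [DLS22] R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semi-random matrices. arXiv:2204.04281.
- [GJKP26] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
- [GM17] R. Ge, T. Ma. On the optimization landscape of tensor decompositions. arXiv:1706.05598.
- [JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- [MP17] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- [QZL+19] Q. Qu, Y. Zhai, X. Li, Y. Zhang, Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427.
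- [SV17] V. Sharan, G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. arXiv:1703.01804.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [WZ22] Y. Wu, K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827.

## Appendix A Notations and Basic Tools

Constants $c,C>0$ may depend on $C_0$ and change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the entrywise product. "W.h.p." means with probability $1-o(1)$. Fix a smooth odd function $\phi$ that equals $z^3$ on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $0\le\phi'(z)\le3z^2$. Notation introduced in Appendix B is local to it.

We use Bernstein's inequality, Gaussian and spherical concentration, and Dudley's entropy bound in their standard forms [Ver18]. We also need the following facts [Pis86, NP12].

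**Lemma A.1.** *Let $g,g'$ be independent standard Gaussian vectors, let $g^\rho=\rho g+\sqrt{1-\rho^2}g'$, and let $F,H$ be smooth and Lipschitz.*

*(a) For every norm and every $p\ge1$, $\mathbb E\|F(g)-\mathbb EF\|^p\le(\pi/2)^p\,\mathbb E\|\nabla F(g)g'\|^p$. For real $F$, this gives $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$.*

*(b) For real $F,H$, $\frac{d}{d\rho}\mathbb E[F(g)H(g^\rho)]=\mathbb E\langle\nabla F(g),\nabla H(g^\rho)\rangle$. The integral over $[0,1]$ is $\operatorname{Cov}(F,H)$.*

*(c) For a centered vector $H$, let $\Gamma_{st}=\int_0^1\mathbb E_{g'}\langle\nabla H_s(g),\nabla H_t(g^\rho)\rangle\,d\rho$. Then $\mathbb E[H_tf(H)]=\sum_s\mathbb E[\partial_sf(H)\Gamma_{st}]$. Consequently $\mathbb E\Gamma=\operatorname{Cov}H$, and $\|H_s\|_{L^p}^2\le p\|\Gamma_{ss}\|_{L^p}$ for even $p$. Moreover,*
$$|\mathbb Ef(H)-\mathbb Ef(\mathcal N(0,\Sigma))|\le\tfrac12\sum_{s,t}\|\partial_s\partial_tf\|_\infty\,\mathbb E|\Gamma_{st}-\Sigma_{st}|.$$

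## Appendix B Proof of Theorem 2.3

Put $B^2=\ell^{3/2}\log n$ and $\phi_B(z)=B^3\phi(z/B)$. We study the truncated iteration
$$q_{k+1}=\mathcal P\big((1-\omega)q_k+\omega\Phi(q_k)\big),\qquad \Phi(q)=\frac{A\,\phi_B(\sqrt NA^\top q)}{3K\sqrt N},\tag{B.1}$$
where $\omega\in(0,1]$ is given by $\omega/(1-\omega)=3K\tau/N$. It coincides with (2.1) as long as $\sqrt N\|A^\top q_k\|_\infty\le B$. All constants below are independent of $\omega$.

### B.1 The Mean Field

Let $\Pi_l$ project onto $\mathcal V_l$, and write $u_l=\|\Pi_lq\|^2$ and $t_l=\langle e_l,q\rangle$. Define
$$\bar\Phi(q)=\sum_{l=1,2}\big(p_l\Pi_lq+r_lt_le_l\big),\qquad p_l=\frac{u_l}6+\frac{5(u_1+u_2)}{12}+t_l^2,\qquad r_l=u_l+2t_l^2 .$$

**Lemma B.1.** *With probability at least $1-e^{-n}$, the odd map $\xi=\Phi-\bar\Phi$ is $\varepsilon$-Lipschitz on the unit ball, where*
$$\varepsilon=C\Big(\sqrt{\log K/K}+B^2\log K/K\Big).$$

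Our range of $K$ gives $n^{-1/4}\le\varepsilon=o(1/\log n)$.

**Proof.** Fix $q$ in the unit ball and a unit vector $v$. Put $z=\sqrt NA^\top q$ and $w=\sqrt NA^\top v$, so that
$$v^\top\nabla\Phi(q)v=\frac{X}{3KN},\qquad X=\sum_j\phi_B'(z_j)w_j^2 .$$

*Gaussian model.* First replace the vertices of each $d$-dimensional simplex by independent $\mathcal N(0,I_d/d)$ vectors in the same subspace. Up to relative errors $O(1/n)$, $z_j$ has law $\mathcal N(\sqrt6t_l,u_l)$ for columns attached to $e_l$, and $\mathcal N(0,(u_1+u_2)/2)$ for the others. Gaussian integration by parts gives $\mathbb E\nabla\Phi=\nabla\bar\Phi+O(1/n)$, since truncation contributes only $e^{-cB^2}$.

As $\phi_B'(z)\le C\min(z^2,B^2)$, the $r$th moment of each summand of $X$ is at most $Cr!(CB^2)^{r-2}$ for $r\ge2$. By Bernstein's inequality, for any constant $C_1$,
$$|X-\mathbb EX|\le Cn\big(\sqrt{K\log K}+B^2\log K\big)$$
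except with probability $e^{-C_1n\log K}$. With the same probability, $\sum_{j\in S}w_j^2\le Cn\log K$ for a fixed set $S$ of size $n$.

*Transfer to simplices.* Each simplex enters these sums through its inner products with two fixed orthonormal vectors. These form a $(d+1)\times2$ matrix, whose columns are $\sqrt{1+1/d}$ times a uniform orthonormal pair in $\mathbf 1^\perp$.

In the Gaussian model, Gram–Schmidt against $\mathbf 1$ produces such a uniform pair together with five coefficients independent of it. The coefficients lie within $n^{-10}$ of their simplex values with probability at least $n^{-50}$. Condition on this for all $7J$ simplices. Failure probabilities grow by at most $n^{350J}\le e^n$, and passing to the exact simplex values changes the sums by $o(1)$. So both bounds hold for $A$.

*Uniformity.* Take a union bound over a $K^{-3}$-net of $q$, a $1/4$-net of $v$, and the at most $(eK)^n$ sets $S$. This bounds $\|\nabla\xi\|$ on the net, and gives $\|A_S\|^2\le C\log K$ for every submatrix with at most $n$ columns. If $\|q-q'\|\le K^{-3}$, then $|z_j-z_j'|\le K^{-2}$ for all but $n$ indices. Hence
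$$\|\nabla\Phi(q)-\nabla\Phi(q')\|\le CBK^{-2}+CB^2\log K/K,$$
which extends the bound to the ball. ∎

### B.2 No Column Stands Out

Fix a large constant $R$. A *control* is a sequence $(\Lambda_k,c_k,y_k)$, for $0\le k\le R\log n/\omega$, with the following properties.

- $\Lambda_k$ acts as a nonnegative scalar on each of $\mathcal V_1,\mathcal V_2,e_1,e_2$, and $\|\Lambda_k-I\|\le R\omega$.
- All products $P_{kj}=\Lambda_{k-1}\cdots\Lambda_j$ have norm at most $R$.
- $c_k\in\mathbb R$ and $y_k\in\operatorname{span}(e_1,e_2)$ are bounded by $R$, with increments at most $R\omega$.

Let $\pi$ be the projection onto the unit ball. The *path* of a control is
$$x_k=P_{k0}\,q_0+y_k+\omega\sum_{j<k}c_jP_{k,j+1}\,\xi(\pi x_j).\tag{B.2}$$
Let $\mathcal R$ be the set of all points $\pi x_k$ on all paths.

**Lemma B.2.** *With probability $1-O(n^{-2})$:*

*(a) $\sqrt N\|A^\top x\|_\infty\le B$ for all $x\in\mathcal R$;*

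*(b) $|\langle e_l,x_k\rangle|\le n^{-1/4}$ on every path with $y\equiv0$.*

**Proof.** Work on the event of Lemma B.1. The sum in (B.2) is an $O(\varepsilon\log n)=o(1)$-Lipschitz function of the path in the sup norm. Hence paths are bounded, and they are $C$-Lipschitz in $q_0$ and in $(P_{kj},c_k,y_k)$ with the sup distance. Also, changing $\xi$ by at most $s$ along a path moves that path by at most $Cs\log n$.

For $0<s\le1$, the controls have an $s$-net of log-cardinality at most $C\ell\log n/s$. Indeed, if $R\omega\le1/2$, then $\log P_{k0}$, $c_k$ and $y_k$ are $C$-Lipschitz functions of $k\omega\in[0,R\log n]$. Otherwise there are $O(\log n)$ bounded parameters, each needed to precision $cs/\log n$. Paths have increments $O(\omega)$, so the same entropy bound holds for $\mathcal R$.

For (b), fix a control with $y\equiv0$. Then $\langle e_l,x_k\rangle$ is odd and $C$-Lipschitz in $q_0$, so its modulus exceeds $n^{-1/4}/2$ with probability at most $2e^{-c\sqrt n}$. Take a union bound over an $n^{-1/3}$-net of controls and times.

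For (a), fix a vertex $o$ of one simplex. Let $o'$ be an independent uniform unit vector in the same subspace, and let $H$ be the reflection exchanging $o$ and $o'$. Apply $H$ to this simplex to obtain a frame $A'$. Given $o$, the reflected simplex is Haar distributed. Thus $A'$ has the law of $A$ and is *independent of $o$*. Marking the objects built from $A'$ by primes, we see that
$$Z=\sqrt N\sup_{x\in\mathcal R}|\langle o,x\rangle|\quad\text{and}\quad Z'=\sqrt N\sup_{x\in\mathcal R'}|\langle o',x\rangle|$$
have the same law.

Let $f(x)=\sum_ja_j\phi_B(\sqrt N\langle a_j,x\rangle)$, summed over the columns of this simplex, so that $f(x)=Hf'(Hx)$. The map $f'$ is $CB^2\sqrt N$-Lipschitz and vanishes at $0$. Since $\sum_j|\langle o',a_j'\rangle|\le2$, we also have $|\langle o',f'(x)\rangle|\le CB^3$.

Condition on $(A',q_0)$, and apply Dudley's bound and concentration to $\mathcal R'$ and $f'(\mathcal R')$. Put $B_0=C\sqrt{\ell\log n}=o(B)$. Except with probability $O(n^{-10})$, we get $\|o-o'\|\ge1$ and
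$$\sqrt N|\langle o,x\rangle|\le B_0,\qquad|\langle o,f'(x)\rangle|\le CB^2B_0\qquad(x\in\mathcal R').$$
Since $H$ reflects along $o-o'$, it follows that on $\mathcal R'$
$$\|f(x)-f'(x)\|\le\|f'(Hx)-f'(x)\|+\|(H-I)f'(x)\|\le CB^2(B+Z').$$
Paths of $A$ and $A'$ with the same control therefore differ by at most
$$C\log n\cdot\frac{B^2(B+Z')}{K\sqrt N}=o(1)\,\frac{B+Z'}{\sqrt N}.$$
So $Z\le(B+Z')/8$ on this event, and
$$\mathbb P\big(Z>(B+s)/8\big)\le\mathbb P(Z>s)+O(n^{-10}).$$
Iterating $O(\log n)$ times from $s=\sqrt N$ gives $\mathbb P(Z>B/2)\le n^{-9}$. A union bound over the vertices, together with $\gamma\sqrt N\le3$, proves (a). ∎

### B.3 Escaping the Saddles

Assume the event of Lemma B.1. A *round* consists of $\lceil1/\omega\rceil$ steps of (B.1). Let $T$ be the map of one round, and let $\bar T$ be the same map with $\bar\Phi$ in place of $\Phi$. Since $\langle q,\bar\Phi(q)\rangle\ge c$ on the sphere, each step is the identity plus $\omega$ times a map bounded in $C^1$. By Gronwall's inequality, $\bar T$ is bounded in $C^2$, $\|T-\bar T\|_{C^1}\le C\varepsilon$, and $\|D^2T\|\le n^C$.

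Suppose $\bar\Phi(q)=pq$. Then a tangential eigenvalue $a$ of $\nabla\bar\Phi(q)$ gives the eigenvalue
$$\Big(\frac{1-\omega+\omega a}{1-\omega+\omega p}\Big)^{\lceil1/\omega\rceil}$$
of $D\bar T(q)$. Put $\chi_0=u_1-u_2$ and $\chi_l=t_l$ for $l=1,2$. Direct differentiation gives the following values.

| Fixed points | $p$ | Unstable $a$ | Other $a$ |
|---|---|---|---|
| $\mathcal M_0=\{u_1=u_2=1/2\}$ | $1/2$ | $2/3$, along $\nabla\chi_0$ | $1/2$ |
| $\mathcal M_l=\{u_l=1\}$, $l=1,2$ | $7/12$ | $1$, along $\nabla\chi_l$ | $7/12,\ 5/12,\ 0$ |
| $\pm e_l$ | $2$ | none | $1,\ 0$ |

Let $\mathcal N_l$ be the $\eta$-neighborhood of $\mathcal M_l$, for a small constant $\eta$.

**Lemma B.3.** *For each $C_1$ there is a $C_2$ with the following property. For $l\in\{0,1,2\}$ and $k\le C_1\log n$, let $\mathcal B$ be the set of $q$ such that $\|DT(T^jq)^{-1}\|\le C_1$ for $j<k$, and $T^jq\in\mathcal N_l$ for $k\le j\le k+C_2\log n$. Then $\mathcal B$ has measure at most $n^{-3}$.*

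**Proof.** Call a pair $q,q'$ *aligned* if $|\chi_l(q)-\chi_l(q')|\ge\frac12\|q-q'\|$. An aligned pair in $\mathcal N_l$ lies within $C\eta$ of some $q^*\in\mathcal M_l$, so
$$Tq-Tq'=D\bar T(q^*)(q-q')+O\big((\eta+\varepsilon)\|q-q'\|\big).$$
The linear part expands the component along $\nabla\chi_l$ by at least $1+c$ and does not expand its complement. For small $\eta$, the image pair is therefore aligned, and its $\chi_l$-gap has grown by a factor at least $1+c/2$.

The first two derivatives of $T^k$ are at most $n^C$, and $\|(DT^k)^{-1}\|\le n^C$ on $\mathcal B$. Consider a cap of radius $r=n^{-C'}$ containing some $q\in\mathcal B$, with $C'$ large. In a tangent chart, choose a direction that $DT^k(q)$ maps to the tangential gradient of $\chi_l$.

Take two points of $\mathcal B$ in the cap, at distance $s$ along this direction. By Taylor's formula, $T^k$ maps them to an aligned pair with gap at least $n^{-C}s$. The gap grows for $C_2\log n$ rounds, so $s\le n^C(1+c/2)^{-C_2\log n}$. By Fubini's theorem, $\mathcal B$ fills at most a fraction $n^{-3}$ of the cap when $C_2$ is large. Average over all caps of radius $r$. ∎

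### B.4 The Trajectory

Assume the events of Lemmas B.1 and B.2, that $q_0\in\mathcal N_0$, and that $q_0$ avoids the $O(\log n)$ sets of Lemma B.3. This has probability at least $1-1/n$. The iteration (B.1) reads $q_{k+1}=\Lambda_kq_k+\omega c_k\xi(q_k)$, where
$$c_k=\|(1-\omega)q_k+\omega\Phi(q_k)\|^{-1},\qquad\Lambda_k=c_k\big(1-\omega+\omega\operatorname{diag}(p_1,p_2,r_1,r_2)\big).$$

*Leaving $\mathcal M_0$.* While $q_k\in\mathcal N_0$ and $|t_1|,|t_2|\le n^{-1/4}$, we have
$$|\chi_0(q_{k+1})|\ge(1+c\omega)|\chi_0(q_k)|-C\omega\varepsilon,\qquad\|\Lambda_k-I\|\le C\omega\big(|\chi_0(q_k)|+\varepsilon\big).$$
Summing the first inequality over $O(\log n)$ rounds gives $\sum_k\omega|\chi_0(q_k)|\le C$. So the products of the $\Lambda_k$ are bounded, and the trajectory up to step $k+1$ is a path with $y\equiv0$. Lemma B.2(b) then propagates the bound on $t_1,t_2$. By Lemma B.3, the trajectory leaves $\mathcal N_0$ within $O(\log n)$ rounds. At that time $|\chi_0|\ge c\eta$, and by symmetry we may assume $u_1>u_2$.

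*Reaching $\mathcal M_1$.* The set $\{t_1=t_2=0\}$ is invariant under $\bar T$. On it $p_1-p_2=\chi_0/6$, so $u_1/u_2$ grows geometrically. Over a bounded number of rounds, our trajectory stays within $O(\varepsilon)$ of such an orbit. It thus reaches $w:=(u_2+t_2^2)^{1/2}\le\eta^2$. Up to this time $u_1,u_2\ge c$ and $t_1,t_2=o(1)$. Hence $\nabla\Phi\succeq cI$ and $(DT)^{-1}$ is bounded, as Lemma B.3 requires.

*Reaching $\pm e_1$.* On $\{w\le\eta^2\}$ we have
$$r_1-p_1\ge\tfrac13,\qquad p_1-\max(p_2,r_2)\ge\tfrac17,\qquad\langle q,\bar\Phi(q)\rangle\ge p_1-Cw^2 .$$
Therefore $w_{k+1}\le(1-c\omega)w_k+C\omega\varepsilon$, and this region is invariant. By Lemma B.3, $|t_1|\ge\eta/2$ within $O(\log n)$ rounds. Under $\bar T$ the ratio $t_1^2/u_1$ then grows geometrically while $w$ decays. So a bounded number of further rounds brings $q_k$ into a small ball around $\pm e_1$. There $T$ is a contraction that fixes $\pm e_1$. After $O(\log n)$ more rounds, the trajectory stays within $C/n$ of $\pm e_1$ and converges to it.

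*Removing the truncation.* On $\{w\le\eta^2\}$, the multipliers of $\Lambda_k$ on $\mathcal V_1$ and $\mathcal V_2$ are at most $1+C\omega(w_k+\varepsilon)$. Also $\sum_k\omega w_k\le C$ over $O(\log n)$ rounds. The products of these two multipliers are thus bounded through all three stages.

Replace the multipliers on $e_1,e_2$ by $1$, and absorb the difference in $y_k$. For large $R$, the trajectory up to step $R\log n/\omega$ is then a path, so Lemma B.2(a) shows that truncation is inactive. It is also inactive within $C/n$ of $\pm e_1$. This proves the theorem for (2.1).

Finally, let $\omega\to0$. The iterates converge to the rescaled gradient flow, and our bounds are uniform in $\omega$. With probability at least $1-1/n$, the flow therefore comes within $C/n$ of some $\pm e_l$, where it contracts by Lemma B.1. ∎

## Appendix C A Scalar Recursion

From now on we work under the assumptions of Theorem 3.1. Put
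$$G=A^\top A,\qquad\Psi=G-I,\qquad\delta=\tfrac1{100},\qquad\sigma^{-2}=2(1-3\delta)\log n .$$
Then $G^2=KG$, $\Psi^2=(K-1)I+(K-2)\Psi$, and $K\sigma^4\le\ell^{-10}$. The letter $L$ denotes a quantity at most $(\log n)^C$.

Given coefficients $d_k\ge0$ and $\theta_{kl}$, let $h_k=1/(1+(K-1)d_k)$ and $h_{-1}=1$. For real inputs $\eta=(\eta_0,\eta_1,\dots)$, set $Z_0=V_0=\eta_0$ and
$$\begin{aligned}Y_k&=\textstyle\sum_{l\le k}\theta_{kl}V_l,\qquad U_{k+1}=\phi(Z_k)-d_kZ_k-Y_k,\qquad V_{k+1}=U_{k+1}+\eta_{k+1},\\ Z_{k+1}&=(1-h_k)Z_k+h_k\big(\phi(Z_k)+\eta_{k+1}+(K-1)Y_k\big).\end{aligned}\tag{C.1}$$
These are odd functions of $\eta$, and $U_k$ depends only on $\eta_0,\dots,\eta_{k-1}$. We write $Z_k^{\rm c},U_k^{\rm c}$ for the same recursion, with the same coefficients, when $\phi(z)$ is replaced by $z^3$.

Apply (C.1) entrywise to vectors, with $\eta_0\in\operatorname{range}G$ and $\eta_k=\Psi U_k(\eta)$ for $k\ge1$. By induction, $V_k$ and $Z_k$ lie in the range of $G$, and $G\phi(Z_k)=V_{k+1}+Kd_kZ_k+KY_k$. This gives
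$$Z_{k+1}=h_kG\phi(Z_k).\tag{C.2}$$
The same identity holds for the cubic recursion, which is thus the power method up to scaling.

We choose the coefficients inductively, together with a centered Gaussian sequence $\eta^*$. The variable $\eta_0^*$ has variance $\sigma^2$ and is independent of the rest. With all functions evaluated at $\eta^*$, set
$$\mathbb E\eta_k^*\eta_l^*=(K-1)\mathbb EU_kU_l\ \ (k,l\ge1),\qquad d_k=\mathbb E\phi'(Z_k),\qquad\theta_{kl}=\operatorname{Cov}\big(\phi'(Z_k),\partial_lZ_k\big).$$
Induction gives $\mathbb E\partial_lV_k=\mathbb 1_{k=l}$ and the divergence-free property
$$\mathbb E\,\partial_lU_k(\eta^*)=0.\tag{C.3}$$
Let $k_1$ be the first index with $\sum_{0\le k<k_1}h_k\ge\ell$. Put $k_2=k_1+\lceil2\ell\rceil$ and $k_*=k_2+\lceil2\ell\rceil$, so that $\sum_{k<k_*}h_k\le C\ell$.

**Lemma C.1.** *The following hold for $k<k_*$.*

*(a) We have $d_k\le C\ell^2\sigma^2$, $|\theta_{kl}|\le C\ell^5\sigma^4h_{l-1}$, and*
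$$\|U_{k+1}(\eta^*)\|_{L^2}\le C\ell^3\sigma^3,\qquad\sum_l\|\partial_lU_{k+1}(\eta^*)\|_{L^2}\le C\ell^3\sigma^2 .$$
*In particular, $h_k\ge1/\log n$ and $k_*\le C\ell^{-7}\log n$.*

*(b) The derivatives of $U_{k+1},Z_{k+1}$ of orders one to three are bounded by $L$. Replacing each $\phi(Z_j)$ by $\phi(Z_j)+y_j$ changes $U_{k+1}$ by at most $L\max_{j\le k}|y_j|$.*

*(c) Suppose $|\eta_j|\le\delta/2$ for $j\ge1$. If $|\eta_0|\le1-\delta$, then $|Z_{k+1}|\le1-\delta$. If $|\eta_0|\ge1+\delta$, then $|Z^{\rm c}_{k_2}|\ge n$.*

**Proof.** We induct on $k$. The earlier coefficients satisfy $\sum_l|\theta_{jl}|\le\vartheta:=C\ell^6\sigma^4$, and $K\vartheta\le C\ell^{-4}$. Suppose $|\eta_0|\le b\le1-\delta$ and $|\eta_j|\le\delta b$ for $j\ge1$. Then (C.1) gives successively $|Z_j|\le b$, $|V_j|\le3b$ and $|Y_j|\le3\vartheta b$. This proves the first claim of (c).

Let $\Omega$ be the event that $\eta^*$ meets these conditions with $b=\ell\sigma$. For $j\ge1$, the standard deviation of $\eta_j^*$ is at most $C\sqrt K\ell^3\sigma^3\le\sigma$. So $\mathbb P(\Omega^c)\le Le^{-c\ell^2}$, which is smaller than every negative power of $\log n$.

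Write a dot for $\partial_l$. Then $\dot Z_l=h_{l-1}$ and $\dot V_l=1$, and for $j\ge l$,
$$\dot Z_{j+1}=(1-h_j)\dot Z_j+h_j\big(\phi'(Z_j)\dot Z_j+(K-1)\dot Y_j\big),\qquad\dot V_{j+1}=(\phi'(Z_j)-d_j)\dot Z_j-\dot Y_j .$$
Since $|\theta_{jl}|\le\vartheta h_{l-1}$, we get $|\dot Y_j|\le C\vartheta\max_{s\le j}|\dot Z_s|$. Gronwall's inequality gives
$$|\dot Z_k|\le h_{l-1}\exp\sum_{j<k}h_j\big(\phi'(Z_j)+CK\vartheta\big).$$
This is at most $Lh_{l-1}$ everywhere, and at most $2h_{l-1}$ on $\Omega$. Higher derivatives solve the same linear system, forced by products of lower ones. The perturbation in (b) solves it with difference quotients in place of $\phi'$, forced by the $y_j$. This proves (b).

Now compare $\dot Z$ with the deterministic solution obtained by replacing $\phi'$ with $0$. On $\Omega$, the difference is forced by terms $|\phi'(Z_j)\dot Z_j|\le6\ell^2\sigma^2h_{l-1}$, so it is at most $C\ell^3\sigma^2h_{l-1}$. As $\phi'(Z_k)\le3\ell^2\sigma^2$ on $\Omega$, the bounds on $d_k$ and $\theta_{kl}$ follow. On $\Omega$ we also have $|U_{k+1}|\le C\ell^3\sigma^3$ and $|\dot U_{k+1}|\le C\ell^2\sigma^2h_{l-1}$. The event $\Omega^c$ contributes negligibly. For large $n$, the new constants do not depend on those in the induction hypothesis, so (a) follows.

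For the last claim, induction shows that $|Z_j^{\rm c}|$ increases and that $K|Y_j^{\rm c}|=o(|Z_j^{\rm c}|^3)$. Since $1-(1+\delta)^{-2}>1.9\delta$,
$$|Z^{\rm c}_{j+1}|\ge|Z^{\rm c}_j|+\delta h_j|Z^{\rm c}_j|^3 .$$
By concavity, $\log|Z^{\rm c}_j|$ gains at least $h_j\log(1+\delta|Z^{\rm c}_j|^2)$ per step. Hence $|Z^{\rm c}_{k_1}|\ge e^{\ell-C}=c\log n$. From then on, the quantity $\sqrt{\delta/\log n}\,|Z^{\rm c}_j|\ge e$ is at least cubed at each step. So $\lceil2\ell\rceil$ more steps suffice. ∎

## Appendix D Universality of the Fields

Let $M$ denote a quantity at most $L^{k_*}$, and write $X\prec Y$ for $X\le n^{o(1)}Y$. Lemma C.1 gives $M^{C\ell^2}\prec1$. Put $p=2\lceil\log n\rceil$.

For $g\sim\mathcal N(0,I_n)$, define *reference fields* in $\mathbb R^m$ by $\hat\eta_0=\sigma A^\top g$ and, for $1\le k\le k_*$,
$$\hat\eta_k=\Psi\Big(U_k(\hat\eta)-\sum_{l<k}\beta_{kl}\odot\hat\eta_l\Big),\qquad\beta_{kl}=\mathbb E\,\partial_lU_k(\hat\eta)\in\mathbb R^m .$$
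The corrections $\beta_{kl}$ make every coordinate exactly divergence-free.

**Proposition D.1.** *We have $\|\beta_{kl}\|\prec1$. There is a deterministic set $\mathcal E$ with $|\mathcal E|\prec1$ such that, w.h.p., $\|\hat\eta_k\|_\infty\le M$ for all $k$, and $|\hat\eta_{k,i}|\le\delta/4$ for all $k\ge1$ and $i\notin\mathcal E$.*

### D.1 Products of Jacobians

Call the matrices $D_{kl}=\operatorname{diag}(\partial_lU_k(\hat\eta)-\beta_{kl})$ *letters*. The Jacobians $J_k=\nabla\hat\eta_k$ satisfy
$$J_0=\sigma A^\top,\qquad J_k=\Psi\sum_{l<k}D_{kl}J_l,$$
so $\|J_k\|\le M$. Each $\hat\eta_k$ is odd in $g$. Each letter is even, centered and bounded by $L$, and its diagonal is $M$-Lipschitz in $g$. A prime on a random object denotes evaluation at $g^\rho$. All bounds below are uniform in $\rho$.

A *word* is a product $\Psi D\Psi\cdots D\Psi$ with between $0$ and $k_*$ arbitrary letters. A *double word* is a product
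$$(\Psi D\cdots\Psi D)\,G\,(D'\Psi\cdots D'\Psi),$$
with between $0$ and $k_*$ letters in each bracket. There are at most $M$ such products, each of norm at most $M$. The matrix $J_kJ_l'^\top$ is $\sigma^2$ times a sum of at most $M$ double words.

A *cut* of a product $X$ is a factorization $X=X^1DX^2$ at one of its letters. For a fixed vector $v$, the product rule gives
$$\|\nabla(Xv)_i\|^2\le M\sum_{\rm cuts}\sum_c(X^1_{ic})^2(X^2v)_c^2.\tag{D.1}$$
We use the norm $\|X\|_*=(\sum_i\max_jX_{ij}^2)^{1/2}$, which satisfies
$$\|X\|_*\le\|X\|_F,\qquad\|X\odot Q\|_F\le\|X\|_*\|Q\| .$$
The quantity $\sum_i\max_j\sum_c(X^1_{ic}X^2_{cj})^2$ is at most $M\|X^1\|_*^2$, and also at most $M\|X^2\|_*^2$. Lemma A.1(a), the Gaussian maximal inequality and (D.1) therefore give
$$\mathbb E\|X-\mathbb EX\|_*^2\le M\max_{\rm cuts}\mathbb E\min\big(\|X^1\|_*^2,\|X^2\|_*^2\big).\tag{D.2}$$

**Lemma D.2.** *(a) Every word satisfies $\mathbb E\|W\|_*^2\le M^{C\ell}$.*

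*(b) The largest modulus of an entry of any word has $L^p$ norm $\prec n^{-1/2}$.*

**Proof.** Consider a word $W$ with $r\ge1$ letters. Call a word *short* if it has at most $r/2$ letters. Every cut of $W$ has a short side, and there is a cut $W=W^LDW^R$ with both sides short.

Since $\mathbb ED=0$, we have $\mathbb EW_{ij}=\sum_a\operatorname{Cov}(W^L_{ia}W^R_{aj},D_{aa})$. By Lemma A.1(b), $\mathbb EW$ is a sum of integrals of terms
$$\mathbb E\big[W^1(W^2\odot Q)W^R\big],\qquad Q_{ba}=\langle\nabla\tilde D_{bb}(g),\nabla D_{aa}(g^\rho)\rangle,\tag{D.3}$$
where $W^L=W^1\tilde DW^2$ is a cut. Cuts of $W^R$ give transposes of terms of the same form. In all cases $\|Q\|\le M$.

(a) The Frobenius norm of (D.3) is at most $M\,\mathbb E\|W^2\|_*$. Together with (D.2), this bounds $\mathbb E\|W\|_*^2$ by $M$ times its maximum over short words. After $O(\ell)$ halvings we reach $\|\Psi\|_*\le\mu\sqrt m\le L$.

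(b) Let $\Lambda$ be the largest modulus of an entry of a short word. By (D.1) and Lemma A.1(a), $\|W_{ij}-\mathbb EW_{ij}\|_{L^p}\le M\|\Lambda\|_{L^p}$. We claim that
$$|\mathbb EW_{ij}|\le M^{C\ell}\|\Lambda\|_{L^p}.\tag{D.4}$$
A maximum over entries and words costs only $(m^2M)^{1/p}=O(1)$ in $L^p$. Given (D.4), $O(\ell)$ halvings therefore yield the bound $M^{C\ell^2}\mu\prec n^{-1/2}$.

To prove (D.4), let $\xi_b$ be the largest modulus of an entry in row $b$ of any word at $g$ or $g^\rho$. Put
$$\Xi=1+\sum_b\xi_b^2+\sum_{R\text{ double word}}\|R-\mathbb ER\|_*^2 .$$
Every cut of a double word has a word on one side, so (a) and (D.2) give $\mathbb E\Xi\le M^{C\ell}$. Since $\Xi\le mM$, Hölder's inequality gives $\mathbb E[\Lambda^2\Xi]\le M^{C\ell}\|\Lambda\|_{L^p}^2$.

By the chain rule, $Q$ is a sum of at most $M$ matrices $\operatorname{diag}(o)R\operatorname{diag}(o')$. Here $R$ is a double word, and $o,o'$ are $\sigma$ times second derivatives of functions $U_k$. These vectors are *odd*, entrywise bounded by $L$, and $M$-Lipschitz. Set
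$$v_a=o'_aW^R_{aj},\qquad y_{bc}(R)=\sum_aR_{ca}W^2_{ba}v_a .$$
The corresponding part of entry $(i,j)$ of (D.3) is $\mathbb E\sum_bW^1_{ib}o_b\,y_{bb}(R)$. It thus suffices to show that
$$\sum_b\mathbb E\,y_{bb}(R)^2\le M\,\mathbb E[\Lambda^2\Xi].\tag{D.5}$$

The function $y_{bc}(R)$ is odd in $(g,g')$, hence centered, and we apply Lemma A.1(a). The product rule gives $\|v\|_\infty+\|\nabla v\|\le M\Lambda$. Differentiating $v$ or $W^2$ therefore contributes at most $M\Lambda\xi_b$ to the gradient. Thus
$$\mathbb E\,y_{bc}(R)^2\le M\,\mathbb E[\Lambda^2\xi_b^2]+M\sum_{\text{cuts of }R}\mathbb E\sum_e(R^1_{ce})^2\,y_{be}(R^2)^2.\tag{D.6}$$
We always have $\sum_ey_{be}(R^2)^2\le M\Lambda^2$. So a cut in which $R^1$ is a word contributes at most $M\,\mathbb E[\Lambda^2\xi_c^2]$. In particular, applying (D.6) with a word $S$ in place of $R$ gives
$$\mathbb E\,y_{bc}(S)^2\le M\,\mathbb E[\Lambda^2(\xi_b^2+\xi_c^2)].\tag{D.7}$$

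Now sum (D.6) over $b=c$. In each cut not yet handled, $R^1$ is a double word and $R^2$ is a word. Split $R^1$ into its fluctuation and its mean. The fluctuation contributes at most $M\,\mathbb E[\Lambda^2\|R^1-\mathbb ER^1\|_*^2]$. The mean is deterministic, and its rows and columns have norm at most $M$. By (D.7), it contributes at most $M\,\mathbb E[\Lambda^2\sum_b\xi_b^2]$. This proves (D.5). ∎

**Lemma D.3.** *Let $X$ be deterministic with $\|X\|\le M$. Let $W,D$ be a word and a letter at $g$, and let $W',D'$ be any word and letter at $g^\rho$. Then*
$$\|\mathbb E[WDX]\|_F\prec1,\qquad\big\|\mathbb E\big[W(DXD'-\mathbb E[DXD'])W'\big]\big\|_F\prec1 .$$

**Proof.** As in (D.3), $\mathbb E[WD]$ is a sum of integrals of terms $\mathbb E[W^1(W^2\odot Q)]$. Lemma D.2(a) gives the first bound. With (D.2), it also gives $\mathbb E\|WDX\|_*^2\prec1$. Both conclusions remain valid when $D$ is evaluated at any standard Gaussian vector jointly Gaussian with $g$.

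The $(i,j)$ entry of the second matrix is $\sum_{a,b}X_{ab}\operatorname{Cov}(W_{ia}W'_{bj},D_{aa}D'_{bb})$. Apply Lemma A.1(b) in the variable $(g,g')$. When the first derivative falls on $W$, we obtain terms
$$W^1(W^2\odot Q)XD'W'\qquad\text{and}\qquad W^1\big((W^2DX)\odot Q\big)W',$$
with $\|Q\|\le M$ and with $D,D'$ evaluated at a correlated copy. Their expected Frobenius norms are $\prec1$ by the bounds above. Derivatives of $W'$ are handled by transposition. ∎

### D.2 Proof of Proposition D.1

*Gaussian approximation.* Fix $i$, and let $H=(\hat\eta_{k,i},\hat\eta_{k,i}')_{k\le k_*}$. For $k\ge1$, every cut of a product in the expansion of $J_k$ has a word on its left. By (D.1) and Lemma D.2(b), the Hessian of each component of $H$ has operator norm $\prec n^{-1/2}$ in $L^p$. So the kernel $\Gamma$ of Lemma A.1(c) satisfies
$$\|\Gamma_{st}-\mathbb E\Gamma_{st}\|_{L^p}\prec n^{-1/2}.\tag{D.8}$$
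It remains to identify the covariance of $H$.

*The target covariance.* Couple two copies $\eta^*,\eta^{*\rho}$ inductively, as a Gaussian pair with cross-covariances $\Sigma_{00}=\rho\sigma^2$, $\Sigma_{k0}=\Sigma_{0k}=0$, and
$$\Sigma_{kl}=(K-1)\,\mathbb E\,U_k(\eta^*)U_l(\eta^{*\rho})\qquad(k,l\ge1).$$
The copies are independent at $\rho=0$ and equal at $\rho=1$. Writing a dot for $d/d\rho$, Gaussian interpolation gives
$$\dot\Sigma_{kl}=(K-1)\sum_{s<k,\,t<l}e_{ks,lt}\dot\Sigma_{st},\qquad e_{ks,lt}=\mathbb E\,\partial_sU_k(\eta^*)\,\partial_tU_l(\eta^{*\rho}).$$
Define $\kappa_{kl}$ by the same sum with $K-2$ in place of $K-1$, and set $\kappa_{00}=\sigma^2$ and $\kappa_{k0}=\kappa_{0k}=0$. Lemma C.1(a) gives $K\sum_{s,t}|e_{ks,lt}|\le1$. Hence $|\dot\Sigma_{kl}|,|\kappa_{kl}|\le\sigma^2$.

*The actual covariance.* Define deterministic matrices by $N_{00}=\sigma^2G$, $N_{k0}=N_{0k}=0$, and
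$$N_{kl}=\sum_{s<k,\,t<l}\Psi\,\mathbb E[D_{ks}N_{st}D'_{lt}]\,\Psi\qquad(k,l\ge1).$$
Expand $J_kJ_l'^\top$ into double words. Using Lemma D.3, replace the central factor $DXD'$ by its mean repeatedly, working outwards. If the two brackets have different lengths, we end with $WDX$ or its transpose, whose mean has Frobenius norm $\prec1$. The remaining terms sum to $N_{kl}$. Thus
$$\|\mathbb E[J_kJ_l'^\top]-N_{kl}\|_F\prec1.\tag{D.9}$$

*Comparison.* Write $N_{kl}=\dot\Sigma_{kl}I+\kappa_{kl}\Psi+E_{kl}$, and let $\epsilon_k=\sup_\rho\max_{s,t\le k}\|E_{st}\|_F$. Then $\epsilon_0=0$. Recall that $\Psi$ has zero diagonal. By (D.9) and Lemma A.1(b), each covariance of $H$ at times below $k$ differs from its target by a vector, indexed by $i$, of norm at most $\epsilon_{k-1}+n^{o(1)}$.

Take $l\le k$, the other case being symmetric. Let $\mathcal C$ be the cross-covariance matrix of the diagonals of $D_{ks}$ and $D'_{lt}$. Its entries are at most $L$, and $\|\mathcal C\|\le M$ by Lemma A.1(a). Lemma A.1(c), together with (D.8), (C.3) and Lemma C.1(b), gives
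$$\|\beta_{ks}\|+\big\|(\mathcal C_{ii}-e_{ks,lt})_i\big\|\le L\epsilon_{k-1}+n^{o(1)}.\tag{D.10}$$
Moreover,
$$\mathbb E[D_{ks}N_{st}D'_{lt}]=\dot\Sigma_{st}\,I\odot\mathcal C+\kappa_{st}\,\Psi\odot\mathcal C+E_{st}\odot\mathcal C .$$
The last two terms have Frobenius norms at most $M$ and $L\epsilon_{k-1}$. Using (D.10) and $\Psi^2=(K-1)I+(K-2)\Psi$, we obtain
$$\epsilon_k\le L\epsilon_{k-1}+n^{o(1)},$$
where $L$ and the additive term do not depend on $k$. Hence $\epsilon_{k_*}\prec1$, and $\|\beta_{kl}\|\prec1$ by (D.10).

It also follows that, outside a set $\mathcal E$ of $n^{o(1)}$ coordinates, $\operatorname{Var}\hat\eta_{k,i}\le\operatorname{Var}\eta_k^*+\sigma^6$ for all $k$. For these coordinates and $k\ge1$, Lemma A.1(c) and (D.8) give
$$\|\hat\eta_{k,i}\|_{L^p}^2\le CpK\ell^6\sigma^6\le C\ell^{-4}.$$
Markov's inequality and a union bound give the bound $\delta/4$. Finally, $\|\hat\eta_k\|_\infty\le M$ w.h.p., because each coordinate is odd and $M$-Lipschitz. ∎

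## Appendix E Proof of Theorem 3.1

We first identify a region from which the method succeeds, and then show that the iterates enter it. Write $\zeta=A^\top q$ and $\lambda(q)=\|\zeta\|_4^4$.

### E.1 A Region Without Spurious Minimizers

The following lemma is a variant of the analysis of the region $\mathcal R_{\rm C}$ in [QZL+19].

**Lemma E.1.** *For almost every $q_0$, if some power iterate has $\lambda\ge12K\mu$, then the iterates converge to a point within $CK^3\mu^2$ of some $\pm a_i$.*

**Proof.** Convexity of $\lambda$ gives
$$\lambda(q_{k+1})-\lambda(q_k)\ge\tfrac12\|\nabla\lambda(q_k)\|\,\|q_{k+1}-q_k\|^2\ge\tfrac12\|\operatorname{grad}\lambda(q_k)\|\,\|q_{k+1}-q_k\| .$$
For an analytic function, a bounded sequence converges if it satisfies the outer inequality and moves only when the value changes [AMA05]. Applying this to $\lambda\circ\mathcal P$, we see that the iterates converge to a critical point with $\lambda\ge12K\mu$.

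At a strict saddle, the derivative of the power map is symmetric, positive semidefinite, and has an eigenvalue above $1$. By the expansion argument of Lemma B.3, the points whose orbits stay in a small neighborhood meet each line in an unstable direction at most once. They therefore form a null set. The power map has invertible derivative off the hyperplanes $\zeta_i=0$, so preimages of null sets are null. Countably many such neighborhoods cover all strict saddles. Hence the limit is almost surely second order critical.

At the limit, order the entries so that $|\zeta_1|\ge|\zeta_2|\ge\cdots$. By Gershgorin's theorem, the first $\lfloor1/(2\mu)\rfloor+1$ squares sum to at most $3/2$. The remaining squares are thus at most $3\mu$ each. This gives $\lambda\le\frac32\zeta_1^2+3K\mu$, so $\lambda\le2\zeta_1^2$. The second order condition along $a_1-\zeta_1q$ and the first order condition give
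$$3\zeta_1^2(1-\zeta_1^2)\le\lambda,\qquad|\lambda\zeta_j-\zeta_j^3|\le K\mu\quad\text{for all }j .$$
The first inequality yields $\zeta_1^2\ge1/3$. The second then yields $\lambda=\zeta_1^2+o(1)$, and the first improves to $\zeta_1^2\ge2/3-o(1)$. For $j\ge2$ we get $\zeta_j^2\le1+\mu-\zeta_1^2\le\lambda-1/4$, so $|\zeta_j|\le4K\mu$. Finally, $\lambda q=A\zeta^3=\zeta_1^3a_1+O(K^3\mu^2)$. ∎

### E.2 The Iterates Enter the Region

Take $q_0=\mathcal P(g)$. Let $z_0=\sigma A^\top g$ and $z_{k+1}=h_kGz_k^3$, so that $z_k$ is a positive multiple of $A^\top q_k$. Assume the event of Proposition D.1, and put
$$S=\mathcal E\cup\{i:|z_{0,i}|>1-\delta\},\qquad S_+=\{i:|z_{0,i}|\ge1+\delta\}.$$
By Markov's inequality, $|S|\le n^{5\delta}$ w.h.p. The function $\|(|z_0|-1-\delta)_+\|$ is $L$-Lipschitz in $g$ and has second moment at least $n^{\delta+4\delta^2}$. Since $\|z_0\|_\infty\le2$ w.h.p., concentration gives $|S_+|\ge n^\delta$ w.h.p.

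**A bounded approximate orbit.** Let $\tilde\eta_0=z_0$ and $\tilde\eta_k=\Psi U_k(\tilde\eta)$. Since $\|\beta_{kl}\odot\hat\eta_l\|\prec1$ and each step is $L$-Lipschitz, we have $\|\tilde\eta_k-\hat\eta_k\|\prec1$. Let $b_k$ be $Z_k(\hat\eta)$ with its entries in $S$ set to zero. Then $\|b_k-Z_k(\tilde\eta)\|\prec n^{5\delta/2}$. Lemma C.1(c) and (C.2) give
$$\|b_k\|_\infty\le1,\qquad\|z_0-b_0\|\le n^{3\delta},\qquad\|b_{k+1}-h_kGb_k^3\|\le n^{3\delta}.$$
We measure the deviation $x_k=z_k-b_k$ by
$$E_k=\max(\|x_k\|,n^{3\delta}),\qquad F_k=\|x_k^3\|,\qquad\varrho_k=F_k/E_k,\qquad s_k=E_k^2/\varrho_k .$$
Expanding the cube and using $\|x_k^2\|^2\le E_kF_k$, we get
$$\|x_{k+1}-h_kGx_k^3\|\le4KE_k(1+\sqrt{\varrho_k}).\tag{E.1}$$
In particular, $E_{k+1}\le CK(1+\varrho_k)E_k$. Hence $E_k\prec n^{3\delta}$ up to and including the first time that $\varrho_k\ge\log^8n$.

**Case 1: $\varrho_k\ge\log^8n$ for some $k\le k_2$.** At the first such time, $s_k\prec n^{6\delta}$. Consider any step with $\varrho_k\ge\log^8n$ and $s_k\le n^{7\delta}$. The right side of (E.1) is then at most $h_kF_k/4$. Interpolation between $\ell^2$ and $\ell^6$ gives
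$$\|x_k\|_3^6\le E_k^3F_k=s_kF_k^2,\qquad\|x_k^3\|_{6/5}\le E_kF_k^{2/3}.$$
By incoherence, $\langle x_k^3,Gx_k^3\rangle\ge(1-\mu s_k)F_k^2\ge\frac34F_k^2$. Hölder's inequality now gives
$$\tfrac12h_kF_k^2\le\langle x_k^3,x_{k+1}\rangle\le E_kF_k^{2/3}F_{k+1}^{1/3}.$$
Thus $F_{k+1}\ge(h_k/2)^3\varrho_k^3F_k$, while $E_{k+1}\le2KF_k$. It follows that
$$\varrho_{k+1}\ge\frac{\varrho_k^3}{16\log^5n}\ge\varrho_k^2,\qquad s_{k+1}\le Ls_k .$$
We may therefore iterate $\lceil2\ell\rceil$ times, reaching some $k\le k_*$ with $\varrho_k\ge n$ and $s_k\le n^{7\delta}$. At that time $\|x_k\|_\infty^2\ge\varrho_k$ and $\|z_k\|^2\le2(s_k+K)\varrho_k$. Hence $\|A^\top q_k\|_\infty^2\ge n^{-8\delta}$, so $\lambda(q_k)\ge n^{-16\delta}\ge12K\mu$. Lemma E.1 applies.

**Case 2: $\varrho_k<\log^8n$ for all $k\le k_2$.** We show that this is impossible. In this case $E_k,F_k\prec n^{3\delta}$ for $k\le k_2$. The vector $y_k=z_k^3-\phi(z_k)$ vanishes where $|x_k|\le1$, and elsewhere it is at most $8|x_k|^3$ in modulus. So
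$$\|y_k\|\prec n^{3\delta},\qquad\|y_k\|_1\prec n^{6\delta}.$$

Define the true fields by $\eta_0=z_0$ and $\eta_k=\Psi U_k^{\rm c}(\eta)$. Then $z_k=Z_k^{\rm c}(\eta)$ by (C.2). Lemma C.1(b) gives $|U_k^{\rm c}(\eta)-U_k(\eta)|\le L\max_{j<k}|y_j|$ entrywise. Since each step is $L$-Lipschitz, the differences $\Delta_k=\eta_k-\hat\eta_k$ satisfy $\|\Delta_k\|\prec n^{3\delta}$. Taylor expansion around $\hat\eta$ gives $\Delta_0=0$ and
$$\Delta_k=\Psi\Big(\sum_{l<k}D_{kl}\Delta_l+\sum_{l<k}\beta_{kl}\odot\hat\eta_l+r_k\Big).$$
Here $r_k$ collects $U^{\rm c}_k(\eta)-U_k(\eta)$, the quadratic remainder, and $\sum_l\beta_{kl}\odot\Delta_l$. Thus $\|r_k\|_1\prec n^{6\delta}$.

Unrolling the recursion writes $\Delta_k$ as a sum of at most $M$ words applied to the vectors $\beta_{jl}\odot\hat\eta_l$ and $r_j$. Terms of the first kind have Euclidean norm $\prec1$. By Lemma D.2(b), terms of the second kind have entries $\prec n^{-1/2+6\delta}$ w.h.p. Therefore $\max_{k\le k_2}|\Delta_{k,i}|\le\delta/4$ for all but $n^{o(1)}$ coordinates $i$.

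Since $|S_+|\ge n^\delta$ and $|\mathcal E|\prec1$, some $i\in S_+$ has $|\eta_{k,i}|\le\delta/2$ for $1\le k\le k_2$. Lemma C.1(c) gives $|z_{k_2,i}|\ge n$, which contradicts $E_{k_2}\prec n^{3\delta}$.

Case 1 thus holds w.h.p., and Theorem 3.1 follows. ∎
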